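# Minimal entropy production for erasing and creating correlations with quadratic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an overdamped system whose coordinates share a friction coefficient but are in contact with heat baths at different temperatures. It is steered between centered Gaussian states by a time-varying quadratic potential. The Wasserstein lower bound on entropy production vanishes for long transitions. We show that the true minimum tends instead to the cost of erasing the initial correlations across temperatures plus the cost of creating the final ones. For two temperatures $T_h>T_c$, in any dimension, the cost of erasure is at most $k_B(1-T_c/T_h)$ times the mutual information between hot and cold coordinates. Equality holds precisely when the covariance blocks satisfy $\Sigma_{hh}\Sigma_{hc}=\Sigma_{hc}\Sigma_{cc}$. The lower bound comes from optimal transport between a state and its mirror image. For arbitrary temperature profiles we give two-sided estimates with no dependence on the dimension. For two coordinates we determine the cost of erasure of every state to within a factor $13/12$. If the two variances are equal, creation costs $k_B(T_h/T_c-1)$ times the mutual information, at every correlation, if and only if $T_h\le4T_c$. At fixed nonzero correlation this cost grows as $\log^2(T_h/T_c)$.

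## I. Introduction

Correlations are how one part of a physical system keeps a record of another. In a single heat bath, such a record can be written and erased reversibly by proceeding slowly [2], [3]. A correlation between a hot and a cold degree of freedom is different, because the coupling that holds it in place also conducts heat [4]. A fast manipulation pays for friction, and a slow one pays for the leak.

This work determines how much entropy must be produced when the duration is free. We use the model of Movilla Miangolarra, Taghvaei and Georgiou [1], with the Gaussian states and quadratic potentials of [1, Secs. VI–VII]. All our results concern this class.

It is shown in [1] that entropy production over a duration $t_f$ is at least a squared, weighted Wasserstein distance divided by $t_f$, and that potential forces attain this bound between product states. For correlated end-points, [1] gives necessary conditions for optimality. In two dimensions it also gives a second-order solution near an equilibrium, together with numerical evidence that long optimal cycles approach equilibrium. The Wasserstein bound says nothing about cycles, or about the limit $t_f\to\infty$.

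Other work on the two-temperature model treats finite-time and minimum-time connections [5], [6] and the shortest cycle that yields work [7]. The entropy rate needed to maintain conditional correlations in a steady state is bounded in [8]. Duration-independent bounds are known under constraints such as symmetry or absence of interactions [9], [10], whereas here every quadratic interaction is allowed. Closest in aim is the work of Sugie, Loutchko and Kobayashi [11]. They balance excess against housekeeping entropy in jump processes and bound the total by a length, within a slow-driving, near-equilibrium approximation. The bounds below need neither approximation and are explicit in the end-points. To our knowledge, they give the first exact global minima for the problem of [1] with non-equilibrium end-points.

The paper is organized as follows. Section II sets up the model. Section III constructs protocols that erase and create correlations, and shows that these two tasks determine the long-time limit of the minimal entropy production. Section IV contains the main result, a sharp lower bound valid in every dimension. For two temperatures it identifies exactly the states whose erasure costs the Carnot efficiency times the mutual information. Section V treats arbitrary temperature profiles and shows that auxiliary coordinates at intermediate temperatures cannot reduce this cost by more than a factor $\pi$. Section VI specializes to two coordinates. There we obtain i) the cost of erasure within a factor $13/12$, and, for equal variances, ii) a sharp threshold at temperature ratio four for the linear law of creation and iii) the cost of creation at large temperature ratios.

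## II. Gaussian Thermodynamic Systems

### A. The model

We choose units in which the friction coefficient and $k_B$ equal one, and consider
$$dX_t=-K(t)X_t\,dt+\sqrt{2T}\,dB_t,\qquad T={\rm diag}(T_1,\dots,T_n)>0,$$
where $B_t$ is a standard Brownian motion. A *protocol* is a piecewise continuous symmetric matrix function $K(t)$, with no restriction on size or sign. The state is $\mathcal N(0,\Sigma)$ with $\Sigma>0$. We write $P=\Sigma^{-1}$ and use a prime for the transpose. The velocity field is $x\mapsto Vx$, and [1, Sec. VI]
$$V=TP-K,\qquad \dot\Sigma=V\Sigma+\Sigma V',\qquad \dot S_{\rm tot}={\rm trace}[T^{-1}V\Sigma V'].\tag{1}$$

Let $T_h$ and $T_c$ be the largest and smallest temperatures, assumed distinct, and set
$$\eta=1-T_c/T_h,\qquad \zeta=T_h/T_c-1 .$$
Let $\bar\Sigma$ be obtained from $\Sigma$ by setting to zero the entries with $T_i\ne T_j$. A state is an *equilibrium* if $\Sigma=\bar\Sigma$, which is the condition for $V=0$ to be possible. The correlation across temperatures is
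$$I(\Sigma)=\tfrac12\log(\det\bar\Sigma/\det\Sigma).$$
For two temperatures this is the mutual information between hot and cold coordinates.

### B. Costs of erasure and creation

Let $S^*(\Sigma_0,\Sigma_f,t_f)$ be the infimum of $S_{\rm tot}$ over protocols that lead from $\Sigma_0$ to $\Sigma_f$ in time $t_f$. The costs of *erasure* and *creation* are
$$S_-(\Sigma)=\inf S^*(\Sigma,\Sigma_e,t_f),\qquad S_+(\Sigma)=\inf S^*(\Sigma_e,\Sigma,t_f),$$
where the infima run over all $t_f>0$ and all equilibria $\Sigma_e$.

Every piecewise $C^1$ path of covariances is generated by a protocol, namely the solution of $K\Sigma+\Sigma K=2T-\dot\Sigma$. Thus $V$ is a smooth function of $(\Sigma,\dot\Sigma)$ that vanishes at $(\Sigma_e,0)$. It follows that the segment between two equilibria, traversed uniformly in time $t$, costs $O(1/t)$. It also follows that a path converging to an equilibrium as $t\to\pm\infty$ can be truncated and joined to its limit at arbitrarily small extra cost. We may therefore use such paths to bound $S_\pm$ from above.

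### C. Splitting the dissipated power

We use the inner product $\langle V_1,V_2\rangle={\rm trace}[V_1\Sigma V_2']$ and its norm $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$. By (1),
$$T_c\dot S_{\rm tot}\le\|V\|^2\le T_h\dot S_{\rm tot}.\tag{2}$$
Let $\lambda_k$ be the eigenvalues of $\Sigma$, and let the indices $k,l$ refer to an orthonormal eigenbasis. For symmetric $H$ define
$$\|H\|_g^2=\frac12\sum_{k,l}\frac{H_{kl}^2}{\lambda_k+\lambda_l},\qquad 
\mathcal F(H)=\frac12\sum_{k,l}\frac{(\lambda_k-\lambda_l)^2H_{kl}^2}{\lambda_k\lambda_l(\lambda_k+\lambda_l)}.$$
The first expression is the Wasserstein metric on Gaussians [12]. By Cauchy–Schwarz, for symmetric $\Gamma$,
$$({\rm trace}[\Gamma H])^2\le4\,{\rm trace}[\Gamma\Sigma\Gamma]\,\|H\|_g^2.\tag{3}$$

**Lemma 1.** *Along any protocol,*
$$\|V\|^2=\|\dot\Sigma\|_g^2+\mathcal F(T).\tag{4}$$
*Moreover, $\mathcal F(H)=\min_{K=K'}\|HP-K\|^2$ for symmetric $H$, and $\mathcal F(f(T))\le\mathcal F(T)$ for every 1-Lipschitz $f:\mathbb R\to\mathbb R$.*

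*Proof.* We have $\dot\Sigma_{kl}=\lambda_lV_{kl}+\lambda_kV_{lk}$ and $V_{kl}-V_{lk}=T_{kl}(\lambda_k-\lambda_l)/(\lambda_k\lambda_l)$. Summing the identity
$$\lambda_lV_{kl}^2+\lambda_kV_{lk}^2=\frac{(\lambda_lV_{kl}+\lambda_kV_{lk})^2+\lambda_k\lambda_l(V_{kl}-V_{lk})^2}{\lambda_k+\lambda_l}$$
over $k,l$ gives (4). The same computation applies with $H$ in place of $T$, and $K$ can be chosen to cancel the first term. This gives the variational formula.

Given $K$, let $o_k$ be orthonormal eigenvectors of $\Sigma^{1/2}K\Sigma^{1/2}$, with eigenvalues $\vartheta_k$, and put $v_k=\Sigma^{-1/2}o_k$. Then $P=\sum v_kv_k'$, $K=\sum\vartheta_kv_kv_k'$ and $v_k'\Sigma v_l=\delta_{kl}$. Hence
$$\|TP-K\|^2=\sum_k|(T-\vartheta_k)v_k|^2\ge\sum_k|(f(T)-f(\vartheta_k))v_k|^2=\|f(T)P-K_f\|^2,$$
where $K_f=\sum f(\vartheta_k)v_kv_k'$ is symmetric. Minimizing over $K$ completes the proof. ∎

**Remark 1.** For $n=2$, the combination of (2) and (4) appears in [7, Eqs. (36)–(38)], where it bounds the heat drawn by an engine. Up to normalization, $\mathcal F$ is the quantum Fisher information of $P$, and the last step above is a form of its convex-roof representation [13], [14]. □

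## III. Explicit Protocols and Long Transitions

### A. Protocols with fixed marginals

We first change the correlations while keeping $\bar\Sigma$ constant.

**Proposition 1.** *For every state, $S_-(\Sigma)\le\eta I(\Sigma)$ and $S_+(\Sigma)\le\zeta I(\Sigma)$.*

*Proof.* Call the given state $\Sigma_0$. Take either $\vartheta=T_c$ and $t\ge0$, or $\vartheta=T_h$ and $t\le0$. The symmetric matrix $H=(T-\vartheta)\bar\Sigma_0^{-1}$ commutes with $T$ and $\bar\Sigma_0$, and $tH\ge0$. Therefore
$$\Sigma(t)=e^{-tH}\Sigma_0e^{-tH}+({\rm Id}-e^{-2tH})\bar\Sigma_0=\bar\Sigma_0+e^{-tH}(\Sigma_0-\bar\Sigma_0)e^{-tH}\tag{5}$$
is positive definite, and $\bar\Sigma(t)=\bar\Sigma_0$. The path tends to $\bar\Sigma_0$ as $|t|\to\infty$, since $H$ is nonsingular on all temperature blocks but one.

Put $\Xi=P-\bar\Sigma^{-1}$. The choice
$$K=\vartheta P+(T-\vartheta)\bar\Sigma^{-1}\tag{6}$$
gives $V=(T-\vartheta)\Xi$ and $V\Sigma=-H(\Sigma-\bar\Sigma)$, so it generates (5). Along any protocol,
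$$\dot I=-\tfrac12{\rm trace}[\Xi\dot\Sigma]=-{\rm trace}[\Xi V\Sigma].\tag{7}$$
With $J=\Xi\Sigma\Xi\ge0$, protocol (6) thus has
$$\dot I=-\sum_i(T_i-\vartheta)J_{ii},\qquad \dot S_{\rm tot}=\sum_i\frac{(T_i-\vartheta)^2}{T_i}J_{ii}.$$
Hence $\dot S_{\rm tot}\le-\eta\dot I$ when $\vartheta=T_c$, and $\dot S_{\rm tot}\le\zeta\dot I$ when $\vartheta=T_h$. Integration gives the claim. ∎

If there are only two temperatures, both differential inequalities are equalities.

### B. The long-time limit

A long protocol might try to reduce the leak by spreading the distribution while staying correlated. The next statement shows that this cannot be done at bounded cost. Let $\delta_0$ be the smallest difference between distinct temperatures.

**Proposition 2.** *Let $\omega>0$. Any protocol on $[0,t_f]$ that starts at $\Sigma_0$ and has $T_hS_{\rm tot}\le\omega$ satisfies*
$$\min_tI(\Sigma(t))\le\frac{4\omega^2}{\delta_0^2\log(1+\omega t_f/{\rm trace}\,\Sigma_0)}.\tag{8}$$
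*Furthermore,*
$$\lim_{t_f\to\infty}S^*(\Sigma_0,\Sigma_f,t_f)=S_-(\Sigma_0)+S_+(\Sigma_f).\tag{9}$$

*Proof.* Assign a sign to each distinct temperature, and let $Z$ be the resulting diagonal matrix. Then $\delta_0Z/2=f(T)$ for a 1-Lipschitz $f$. Since $\lambda_k+\lambda_l\le{\rm trace}\,\Sigma$ for $k\neq l$, Lemma 1 gives
$$\|V\|^2\ge\frac{\delta_0^2}4\mathcal F(Z)\ge\frac{\delta_0^2}4\,\frac{{\rm trace}[Z\Sigma ZP]-n}{{\rm trace}\,\Sigma}.$$
The average of $Z\Sigma Z$ over all choices of signs is $\bar\Sigma$, and ${\rm trace}[\bar\Sigma P]-n\ge\log\det(\bar\Sigma P)=2I$. Thus
$$\|V\|^2\ge\frac{\delta_0^2\,I}{2\,{\rm trace}\,\Sigma}.$$
Also, $\frac d{dt}\sqrt{{\rm trace}\,\Sigma}\le\|V\|$ and $\int\|V\|^2dt\le\omega$, so ${\rm trace}\,\Sigma(t)\le2({\rm trace}\,\Sigma_0+\omega t)$. Substituting and integrating gives (8).

For (9), erase $\Sigma_0$ nearly optimally, move slowly between equilibria, and create $\Sigma_f$ nearly optimally. This bounds the upper limit by the right-hand side. In particular, nearly optimal protocols have bounded cost as $t_f\to\infty$. Cut such a protocol at a time when $I$ is least, and complete both pieces using Proposition 1. This yields
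$$S_-(\Sigma_0)+S_+(\Sigma_f)\le S_{\rm tot}+(\eta+\zeta)\min_tI,$$
and the last term tends to zero by (8). ∎

**Remark 2.** Estimate (8) proves, in every dimension, the approach to equilibrium observed numerically in [1, Sec. VII]. The computations there keep $\det\Sigma$ constant. Estimate (8) and all our lower bounds remain valid under that extra constraint. Our upper bounds leave $\det\Sigma$ free. □

## IV. A Sharp Lower Bound

### A. Transport between a state and its mirror image

Fix two consecutive values $\vartheta_-<\vartheta_+$ among the temperatures, and let $\delta=\vartheta_+-\vartheta_-$. Let $Z$ be diagonal, with $Z_{ii}=1$ if $T_i\ge\vartheta_+$ and $Z_{ii}=-1$ otherwise. The mirror image $Z\Sigma Z$ has the correlations across this gap reversed in sign.

The optimal transport map from $\mathcal N(0,Z\Sigma Z)$ to $\mathcal N(0,\Sigma)$ is the unique positive definite solution $M$ of $M(Z\Sigma Z)M=\Sigma$, namely [12]
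$$M=\Sigma^{1/2}(\Sigma^{1/2}Z\Sigma Z\Sigma^{1/2})^{-1/2}\Sigma^{1/2}.$$
We define
$$G(\Sigma)=\tfrac12\log\det\frac{M+M^{-1}}2.$$
This function is smooth and nonnegative. It vanishes exactly when $Z\Sigma Z=\Sigma$, and in particular at equilibria. For $n=2$ it equals $-\frac12\log\big(1-4\Sigma_{12}^2/({\rm trace}\,\Sigma)^2\big)$.

### B. The differential inequality

**Proposition 3.** *In any dimension and along any protocol,*
$$T_h\dot S_{\rm tot}\ge\|V\|^2\ge\delta\,|\dot G|.\tag{10}$$

*Proof.* Call a matrix *even* if it commutes with $Z$ and *odd* if it anticommutes with $Z$. Odd matrices have zero trace.

Conjugating the equation for $M$ by $Z$ and using uniqueness gives $ZMZ=M^{-1}$. Hence $M=e^{2A}$ with $A$ symmetric and odd. The matrix $D=e^{-A}\Sigma e^{-A}$ satisfies $D=e^AZ\Sigma Ze^A=ZDZ$. So
$$\Sigma=e^ADe^A,\qquad D>0\text{ even},$$
which is an instance of Mostow's decomposition [15]. Put
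$$C=\cosh2A,\qquad W=\tanh2A,\qquad a={\rm trace}[CW^2D^{-1}].$$
Then $C$ is even, $W$ is odd, $e^{-2A}=C-CW$, and $G=\frac12{\rm trace}\log C$. We will prove that
$$\mathcal F(Z)\ge a\qquad\text{and}\qquad\dot G^2\le a\|\dot\Sigma\|_g^2.\tag{11}$$

*Step 1: the first inequality.* The matrix $\Omega=WZ$ is skew-symmetric. Using $P=e^{-A}D^{-1}e^{-A}$ and discarding odd terms, we find for every symmetric $K$ that
$$\langle ZP-K,\Omega P\rangle=-{\rm trace}[PW]=-{\rm trace}[D^{-1}(C-CW)W]=a,$$
$$\|\Omega P\|^2={\rm trace}[PW^2]={\rm trace}[D^{-1}(C-CW)W^2]=a.$$
Expanding $\|ZP-K-\Omega P\|^2\ge0$ gives $\|ZP-K\|^2\ge a$. By Lemma 1, $\mathcal F(Z)\ge a$.

*Step 2: the gradient of $G$.* Let $E_s=e^{-sD}$ and $Y=\int_0^\infty E_sWE_s\,ds$. Then $Y$ is symmetric and odd, and $DY+YD=W$. Let
$$L=e^{-A}\frac{d}{dt}e^A=\int_0^1e^{-sA}\dot Ae^{sA}ds.$$
We have $L'=-ZLZ$ and $e^{-A}\dot\Sigma e^{-A}=\dot D+LD+DL'$. Since $Y\dot D$ and $YD$ are odd, ${\rm trace}[Y\dot D]=0$ and ${\rm trace}[YDL']={\rm trace}[YDL]$. With $\Gamma=e^{-A}Ye^{-A}$, it follows that
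$${\rm trace}[\Gamma\dot\Sigma]={\rm trace}[(DY+YD)L]={\rm trace}[W\dot A]=\dot G.$$
Moreover, ${\rm trace}[\Gamma\Sigma\Gamma]={\rm trace}[e^{-2A}YDY]={\rm trace}[CYDY]$. By (3), the second inequality in (11) follows once we show that $4\,{\rm trace}[CYDY]\le a$.

*Step 3: a trace inequality.* For a unit vector $y$ we have $\int_0^\infty|E_sD^{1/2}y|^2ds=\frac12$. Hence, for any vector $x$,
$$(y'D^{1/2}Yx)^2=\Big(\int_0^\infty(E_sD^{1/2}y)'WE_sx\,ds\Big)^2\le\frac12\int_0^\infty|WE_sx|^2ds.$$
Maximizing over $y$ gives
$$YDY\le\frac12\int_0^\infty E_sW^2E_s\,ds.$$
In an eigenbasis of $A$, let $c_i$ and $w_i$ be the diagonal entries of $C$ and $W$. Since $c_i=(1-w_i^2)^{-1/2}$ increases with $w_i^2$,
$${\rm trace}[CW^2E_s^2]-{\rm trace}[CE_sW^2E_s]=\frac12\sum_{i,j}(E_s)_{ij}^2(c_i-c_j)(w_i^2-w_j^2)\ge0.$$
As $C>0$ and $\int_0^\infty E_s^2ds=D^{-1}/2$, we obtain ${\rm trace}[CYDY]\le a/4$. This proves (11).

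*Step 4: conclusion.* Let $f$ clip its argument to $[\vartheta_-,\vartheta_+]$ and subtract the midpoint of that interval, so that $f(T)=\delta Z/2$. Lemma 1 and (11) give
$$\|V\|^2\ge\|\dot\Sigma\|_g^2+\frac{\delta^2a}4\ge\delta\sqrt a\,\|\dot\Sigma\|_g\ge\delta|\dot G|.$$
Together with (2), this is (10). ∎

### C. The exact cost of erasure

Suppose now that there are two temperatures, with any number of coordinates at each. Then $\delta/T_h=\eta$. Partition $\Sigma$ into hot and cold blocks, and call it *balanced* if
$$\Sigma_{hh}\Sigma_{hc}=\Sigma_{hc}\Sigma_{cc}.$$
For example, any state with $\bar\Sigma$ proportional to the identity is balanced, however strong its correlations. A correlated pair is balanced when its two variances are equal.

**Proposition 4.** *With two temperatures, in any dimension,*
$$\eta G\le S_-\le\eta I,\qquad\eta G\le S_+\le\zeta I.$$
*Moreover,*
$$S_-(\Sigma)=\Big(1-\frac{T_c}{T_h}\Big)I(\Sigma)\quad\text{if and only if }\Sigma\text{ is balanced}.$$
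*If $\Sigma_0$ is balanced, every finite arc of (5) with $\vartheta=T_c$ minimizes $S_{\rm tot}$ among all protocols with the same end-points, of any duration.*

*Proof.* The inequalities follow from Propositions 1 and 3.

A state is balanced exactly when $\Sigma-\bar\Sigma$ commutes with $\bar\Sigma$. In that case $\Sigma$ commutes with $Z\Sigma Z=2\bar\Sigma-\Sigma$, so that
$$M=\Sigma^{1/2}(Z\Sigma Z)^{-1/2},\qquad\tfrac12(M+M^{-1})=\bar\Sigma\,(\Sigma Z\Sigma Z)^{-1/2}.$$
Taking determinants gives $G=I$, and hence $S_-=\eta I$. The path (5) stays balanced because $H$ commutes with $\bar\Sigma_0$. Along it $\dot S_{\rm tot}=-\eta\dot I=-\eta\dot G$, so its arcs are optimal by (10).

Conversely, suppose that $S_-(\Sigma)=\eta I(\Sigma)$. Apply any constant $K$ for a short time and then use Proposition 1. This shows that $\dot S_{\rm tot}+\eta\dot I\ge0$ at $\Sigma$ for every $K$. The value zero is attained by (6) with $\vartheta=T_c$, so that choice is a minimizer. By (1) and (7), stationarity under symmetric variations of $K$ means that $2T^{-1}V\Sigma-\eta\,\Xi\Sigma$ is skew-symmetric. Since $2T^{-1}V=\eta({\rm Id}+Z)\Xi$, this matrix is
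$$\eta Z\,\Xi\Sigma=\eta\begin{bmatrix}0&-\Sigma_{hh}^{-1}\Sigma_{hc}\\ \Sigma_{cc}^{-1}\Sigma_{hc}'&0\end{bmatrix}.$$
It is skew-symmetric exactly when $\Sigma$ is balanced. ∎

**Remark 3.** The protocols of [1] with zero housekeeping entropy production leave hot and cold coordinates uncoupled. Such protocols dissipate at least the mutual information they destroy [9], [10]. For erasure they are therefore worse than optimal by a factor of at least $1/\eta$, which is unbounded as the temperatures approach each other. The optimal stiffness (6), with $\vartheta=T_c$, is positive definite, so it is realized by a confining trap. □

## V. Arbitrary Temperature Profiles

Adjoining independent auxiliary coordinates in equilibrium at $T_h$ or $T_c$ preserves both balance and $I$. It therefore does not lower the cost of erasing a balanced state. Auxiliary coordinates at intermediate temperatures need a separate argument, because they shrink the gap $\delta$ in (10). One might hope to pass a correlation along a fine ladder of temperatures at vanishing cost. We show that this is impossible.

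For a complex matrix $X$, in the original coordinates, let
$$\mathcal E(X)=\sum_{i,j}|T_i-T_j|\,|X_{ij}|^2.$$

**Proposition 5.** *i) For any temperatures and any state $\Sigma$ with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$,*
$$\frac{\mathcal E(\Sigma)}{2\pi T_h\lambda_{\max}^2}\le S_\pm(\Sigma)\le\frac{\mathcal E(\Sigma)}{4T_c\lambda_{\min}^2}.$$
*In particular, the limit (9) vanishes if and only if both end-points are equilibria.*

*ii) Let $\Sigma$ be a balanced state of a two-temperature system with Carnot efficiency $\eta$. Adjoin finitely many coordinates, at temperatures not exceeding $T_h$, in any equilibrium state $\Sigma_a$. Then $S_\pm(\Sigma\oplus\Sigma_a)\ge\eta I(\Sigma)/\pi$.*

*Proof.* For $\mu>0$ let $R=(\Sigma-{\rm i}\mu)^{-1}$, and define
$$\Phi(\Sigma)=\frac1\pi\int_0^\infty\mathcal E(R)\,\mu\,d\mu.$$
The integral converges because the off-diagonal entries of $R$ are $O(\mu^{-2})$. It vanishes at equilibria.

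We have $\dot R=-R\dot\Sigma R$ and $[T,R]=-R[T,\Sigma]R$. Also,
$$\int_0^\infty\frac{\mu^2\,d\mu}{(\lambda_k^2+\mu^2)(\lambda_l^2+\mu^2)}=\frac{\pi}{2(\lambda_k+\lambda_l)},$$
$$\int_0^\infty\frac{d\mu}{(\lambda_k^2+\mu^2)(\lambda_l^2+\mu^2)}=\frac{\pi}{2\lambda_k\lambda_l(\lambda_k+\lambda_l)}.$$
Thus (4) can be rewritten as the identity
$$\|V\|^2=\frac1\pi\int_0^\infty\big(\mu^2\|\dot R\|_F^2+\|[T,R]\|_F^2\big)\,d\mu.$$
In the original coordinates $[T,R]_{ij}=(T_i-T_j)R_{ij}$, so $|\frac d{dt}\mathcal E(R)|\le2\|\dot R\|_F\|[T,R]\|_F$. The integrand is therefore at least $\mu|\frac d{dt}\mathcal E(R)|$. Integrating in $t$ and $\mu$ and using (2), we obtain
$$T_hS_{\rm tot}\ge|\Phi(\Sigma_f)-\Phi(\Sigma_0)|,\qquad\text{and hence}\qquad S_\pm\ge\Phi/T_h.\tag{12}$$

For i), the formula $2\pi|x|=\int_{\mathbb R}|e^{{\rm i}sx}-1|^2s^{-2}ds$ gives
$$\mathcal E(X)=\frac1{2\pi}\int_{\mathbb R}\|[e^{{\rm i}sT},X]\|_F^2\,\frac{ds}{s^2}.$$
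Since $[e^{{\rm i}sT},R]=-R[e^{{\rm i}sT},\Sigma]R$, we get $\mathcal E(R)\ge\mathcal E(\Sigma)/(\lambda_{\max}^2+\mu^2)^2$. Therefore $\Phi\ge\mathcal E(\Sigma)/(2\pi\lambda_{\max}^2)$, which proves the lower bound.

For the upper bound, put $m=\lambda_{\min}$ and $\Sigma_{ij}(t)=e^{-t|T_i-T_j|/m}\Sigma_{ij}$. The multipliers form a positive semidefinite matrix with unit diagonal, so $\Sigma(t)\ge m\,{\rm Id}$ by the Schur product theorem. Along this path or its time reversal, (4) gives
$$\|V\|^2\le\frac{\|\dot\Sigma\|_F^2}{4m}+\frac{\|[T,\Sigma(t)]\|_F^2}{4m^3}=\frac{\|[T,\Sigma(t)]\|_F^2}{2m^3}.$$
The right-hand side integrates to $\mathcal E(\Sigma)/(4m^2)$, and (2) completes i).

For ii), note that $\Phi$ and $I$ are additive over direct sums. They are also invariant under scaling of $\Sigma$ and under orthogonal maps that commute with $T$. For a balanced state, each eigenspace of $\bar\Sigma$ is invariant under $Z$ and $\Sigma$. Take a singular value decomposition of the hot–cold block on each eigenspace. This splits $\Sigma$ into independent single coordinates and hot–cold pairs with equal variances. For a pair with unit variances and correlation $c$,
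$$\Phi=\frac{2(T_h-T_c)}\pi\int_0^\infty\frac{c^2\mu\,d\mu}{((1+c)^2+\mu^2)((1-c)^2+\mu^2)}=\frac{T_h-T_c}{\pi}\,c\,{\rm artanh}\,c.$$
Comparing power series gives $c\,{\rm artanh}\,c\ge-\frac12\log(1-c^2)=I$. Summing over pairs and applying (12) proves ii). ∎

## VI. Two Degrees of Freedom

We now take $n=2$ and $T_1>T_2$, and write $\Delta=T_1-T_2$ and $\bar T=T_1+T_2$.

### A. Reduction to a length

Parametrize the state by
$$\Sigma_{jj}=r_j^2,\qquad\Sigma_{12}=r_1r_2\sin u,\qquad\ell=\log(r_1/r_2),\qquad|u|<\pi/2.$$
The correlation coefficient is $c=\sin u$, and $I=-\log\cos u$. Define
$$N_0=2\sqrt{T_1T_2}\cosh\ell,\qquad N=\sqrt{N_0^2+\Delta^2},$$
$$Q(p,q)=N^2(p^2+q^2)-\Delta^2(q+2\tan u)^2.$$
The next lemma eliminates time and overall scale, in the manner of the Maupertuis principle. It is an exact counterpart, for this model, of the slow-driving length in [11].

**Lemma 2.** *Along any protocol,*
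$$\dot S_{\rm tot}\ge\max_{Q(p,q)\le0}(p\dot\ell+q\dot u)=\frac{2\Delta}{N_0^2}\Big(\Delta\,\dot u\tan u+|\tan u|\sqrt{N_0^2\dot\ell^2+N^2\dot u^2}\Big).\tag{13}$$
*Every compact regular $C^1$ arc in $\{(\ell,u):u\ne0\}$ can be traversed with equality, with $r_2$ prescribed at one end.*

*Proof.* Replace the entries of $V$ by
$$x_1=V_{11}+V_{12}e^{-\ell}\sin u,\qquad y_1=V_{12}e^{-\ell}\cos u,$$
$$x_2=V_{22}+V_{21}e^{\ell}\sin u,\qquad y_2=V_{21}e^{\ell}\cos u.$$
Then (1) reads
$$\dot r_j=r_jx_j,\qquad\dot u=y_1+y_2,\qquad\dot S_{\rm tot}=\sum_j\frac{r_j^2}{T_j}(x_j^2+y_j^2),$$
and $K$ is symmetric exactly when $r_2^2y_2-r_1^2y_1=\Delta\tan u$.

Let $\alpha=T_1/r_1^2+T_2/r_2^2$ and $\beta=T_1r_1^2+T_2r_2^2$, so that $\alpha\beta=N^2$. Set $\mu=\Delta(q+2\tan u)/\beta$. Completing four squares gives
$$\begin{aligned}p\dot\ell+q\dot u&=px_1-px_2+(q-\mu r_1^2)y_1+(q+\mu r_2^2)y_2-\mu\Delta\tan u\\&\le\dot S_{\rm tot}+Q(p,q)/(4\beta).\end{aligned}$$
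This proves the inequality in (13). The formula for the maximum is the support function of the ellipse $Q\le0$, which can be written as
$$N^2p^2+N_0^2\Big(q-\frac{2\Delta^2\tan u}{N_0^2}\Big)^2\le\frac{4\Delta^2N^2\tan^2u}{N_0^2}.$$

The four squares vanish when
$$(x_1,y_1)=\frac{T_1}{2r_1^2}(p,\ q-\mu r_1^2),\qquad(x_2,y_2)=\frac{T_2}{2r_2^2}(-p,\ q+\mu r_2^2).$$
These values satisfy the symmetry constraint and give $(\dot\ell,\dot u)=\nabla_{p,q}Q/(4\beta)$. Along an arc with parameter $s$, choose $(p,q)$ as the boundary point of the ellipse whose outward normal is the direction of the arc. Then $r_2^2\dot s$ is a positive continuous function of $s$ alone, and $d\log r_2/ds$ is a continuous function of $s$ alone. Two integrations determine $r_2(s)$ and $t(s)$, and the resulting protocol gives equality in (13). ∎

Arcs that reach $u=0$ may also be used for upper bounds, by truncating them and applying Proposition 1. For lower bounds, suppose that a $C^1$ function $\Psi(\ell,u)$ vanishes at $u=0$ and satisfies $Q(\partial_\ell\Psi,\partial_u\Psi)\le0$. Then $\dot S_{\rm tot}\ge\dot\Psi$, so
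$$S_+\ge\Psi,\qquad S_-\ge-\Psi.\tag{14}$$

### B. Erasure of an arbitrary state

Let $\eta_\ell=2\Delta/(N+\Delta)$. This equals $\eta$ at $\ell=0$ and tends to zero as the variances separate.

**Proposition 6.** *For $n=2$, all temperatures $T_1>T_2$ and all states,*
$$\tfrac{12}{13}\,\eta_\ell I\le S_-\le\eta_\ell I.$$

*Proof.* Decreasing $|u|$ at constant $\ell$ costs $\eta_\ell I$ by Lemma 2.

For the lower bound take $\Psi=-\frac{12}{13}\eta_\ell I$. Since $|dN/d\ell|\le N$, we have $|d\eta_\ell/d\ell|\le\eta_\ell$. Also $I\le\frac5{12}|\tan u|$. Indeed, $5z/6-\log(1+z^2)$ vanishes at $z=0$ and tends to infinity with $z$, and at its only local minimum in $z>0$, which is $z=(6+\sqrt{11})/5$, it exceeds $0.05$.

The gradient $(p,q)$ of $\Psi$ therefore satisfies
$$|p|\le\tfrac5{13}\eta_\ell|\tan u|,\qquad q=-\tfrac{12}{13}\eta_\ell\tan u.$$
Consequently,
$$N\sqrt{p^2+q^2}\le N\eta_\ell|\tan u|=\Delta(2-\eta_\ell)|\tan u|\le\Delta|q+2\tan u|,$$
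and (14) applies. ∎

### C. Creation and the temperature ratio four

For equal variances, erasure at fixed marginals is optimal at every temperature ratio. For creation there is a threshold.

**Proposition 7.** *Let $n=2$ and $\Sigma_{11}=\Sigma_{22}$. If $T_1\le4T_2$, then $S_+(\Sigma)=\zeta I(\Sigma)$ for every correlation $c$, and consequently*
$$\lim_{t_f\to\infty}S^*(\Sigma,\Sigma,t_f)=\Big(\frac{T_1}{T_2}-\frac{T_2}{T_1}\Big)I(\Sigma).$$
*If $T_1>4T_2$, then $S_+(\Sigma)<\zeta I(\Sigma)$ whenever $|c|$ is sufficiently close to one.*

*Proof.* Rescaling time, we may take $T_2=1$. Then $\zeta=\Delta$ and $\bar T=2+\Delta$.

Suppose that $T_1\le4$. Put $\xi=T_1\sinh^2\ell$, $k=\xi/\bar T$ and $w=\cos^2u$, so that $N^2=\bar T^2+4\xi$. Let
$$\Psi=\frac\Delta2\log\frac{1+k}{w+k}.$$
This function vanishes at $u=0$ and equals $\zeta I$ at $\ell=0$. Its gradient is
$$p=-\frac{\Delta m\sin^2u}{w+k},\qquad q=\frac{\Delta\sin u\cos u}{w+k},\qquad\text{where }m=\frac{T_1\sinh\ell\cosh\ell}{\bar T+\xi}.$$
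Substitution gives
$$\begin{aligned}Q&=\frac{\Delta^2\tan^2u}{(w+k)^2}\Big[N^2w\big(w+m^2(1-w)\big)-(\bar Tw+2k)^2\Big]\\&=\frac{\Delta^2\tan^2u}{(w+k)^2}\Big[(N^2m^2-4\xi)\,w(1-w)-4k^2\Big].\end{aligned}$$
For $1<T_1\le4$ we have $T_1^2-2T_1-7\le1$, and so
$$N^2m^2-4\xi=\frac{\xi\big[(T_1-4)\bar T^2+(T_1^2-2T_1-7)\xi\big]}{(\bar T+\xi)^2}\le k^2.$$
Hence $Q\le0$. By (14) and Proposition 1, $S_+=\zeta I$. The cost of cycles follows from (9) and Proposition 4.

Now suppose that $T_1>4$. By reflection we may assume $c=\sin u_0>0$. Follow the arc
$$\ell=\varepsilon\psi(u),\qquad\psi(u)=\cos^2u-\cos^2u_0,\qquad0\le u\le u_0.$$
Expanding (13), with $N=\bar T+2T_1\ell^2/\bar T+O(\ell^4)$, we find that its cost is
$$\zeta I+\varepsilon^2\frac\Delta{\bar T}\int_0^{u_0}\big[(\partial_u\psi)^2-T_1\psi^2\big]\tan u\,du+O(\varepsilon^4).$$
As $u_0\to\pi/2$, the integral tends by dominated convergence to
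$$\int_0^{\pi/2}\big(4\sin^3u\cos u-T_1\cos^3u\sin u\big)\,du=1-\frac{T_1}4<0.$$
Fixing $u_0$ near $\pi/2$ and then taking $\varepsilon$ small gives a cost below $\zeta I$. ∎

### D. Creation at large temperature ratios

The cost $\zeta I$ of creation at fixed marginals grows linearly with the temperature ratio. It is far cheaper to build a stronger correlation while the hot coordinate is broad, and then compress that coordinate. This strategy is optimal to leading order.

**Proposition 8.** *Let $n=2$ and $\Sigma_{11}=\Sigma_{22}$, and fix $0<|c|<1$. As $T_1/T_2\to\infty$,*
$$S_+(\Sigma)=(1+o(1))\,\frac{\log^2(T_1/T_2)}{4\log(1/|c|)}.$$

*Proof.* Assume $c>0$, and put $b=\log(1/c)$ and $\Lambda=\frac12\log(T_1/T_2)$. Then $N_0/\Delta=\cosh\ell/\sinh\Lambda$. We must show that $S_+=(1+o(1))\Lambda^2/b$.

*Upper bound.* Fix $c_1\in(c,1)$, with mutual information $I_1$. First create the correlation $c_1$ at constant $\ell=\Lambda$. There $N\ge\sqrt2\Delta$, so this costs $2\Delta I_1/(N-\Delta)\le5I_1$.

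Next, let $\nu=\log\sin u$. For $u>0$ and $\dot u<0$, we have
$$\sqrt{N_0^2\dot\ell^2+N^2\dot u^2}\le\Delta|\dot u|+\frac{N_0^2(\dot\ell^2+\dot u^2)}{2\Delta|\dot u|}.$$
The right-hand side of (13) is therefore at most $\dot\ell^2/|\dot\nu|+|\dot I|$. The straight segment in the $(\ell,\nu)$ plane from $(\Lambda,\log c_1)$ to $(0,\log c)$ thus costs at most $\Lambda^2/\log(c_1/c)+I_1$. Letting $\Lambda\to\infty$ and then $c_1\to1$ gives $\limsup S_+/\Lambda^2\le1/b$.

*Lower bound.* Set $\Lambda_1=\Lambda-2\log\Lambda$, $\kappa=2\Lambda_1/b$ and $h=\kappa^2/4+\Lambda$. For large $\Lambda$ define
$$\Psi=\max\big\{0,\ \kappa(\Lambda_1-|\ell|)+h\log|\sin u|\big\}.$$
This function is Lipschitz and vanishes near $u=0$. Wherever the second entry is nonnegative, we have $|\ell|\le\Lambda_1$ and $\log|\sin u|\ge-\kappa\Lambda_1/h\ge-2b$, so that $|\cot u|\le c^{-2}$. In that region, for $p=\pm\kappa$ and $q=h\cot u$,
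$$\begin{aligned}\frac{Q}{\Delta^2}&=p^2-4q\tan u-4\tan^2u+\frac{N_0^2}{\Delta^2}(p^2+q^2)\\&\le-4\Lambda+\frac{\cosh^2\Lambda_1}{\sinh^2\Lambda}\big(\kappa^2+h^2c^{-4}\big)=-4\Lambda+O(1).\end{aligned}$$
This is negative for large $\Lambda$. Along any protocol, at almost every time, $\dot\Psi$ is either zero or equal to $p\dot\ell+q\dot u$ for one of these two choices of $(p,q)$. Lemma 2 then gives $\dot S_{\rm tot}\ge\dot\Psi$ almost everywhere. Evaluating $\Psi$ at the target state,
$$S_+\ge\kappa\Lambda_1-hb=\Lambda_1^2/b-b\Lambda=(1+o(1))\Lambda^2/b.\qquad∎$$

## VII. Conclusions

Under quadratic actuation, a transition between Gaussian states can be made reversible only if both end-points are equilibria. Otherwise a positive cost remains however long the transition takes, and in the long-time limit it separates into a cost of erasure and a cost of creation. For balanced two-temperature states, in any dimension, the first is exactly the Carnot efficiency times the mutual information. For a balanced pair, the second obeys a similar law up to temperature ratio four and grows as a squared logarithm at large ratios.

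Several questions remain. For unbalanced states we have bounds but no exact formula. We do not know whether the threshold of Proposition 7 persists in higher dimensions, or whether the factor $\pi$ in Proposition 5 ii) can be removed. Finally, our lower bounds make no claim about anharmonic potentials, which are known to evade other limits that hold for harmonic traps [7].
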